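# The Optimal Competitive Ratio for Data-Driven Graph Connectivity on Treewidth $k$ Is $(\ln 2+o(1))\,k$

Claude

*Autonomous unpublished manuscript*

## Abstract

A connected subgraph of a known graph is drawn from an unknown distribution, and one of its spanning trees must be found by querying edges. Stouras gave an adaptive algorithm, learned from samples, that is $O(k^2)$-competitive against the optimal non-adaptive strategy on graphs of treewidth $k$. We improve the ratio to $k\ln 2+O(k^{26/27})$, and we prove that $k\ln 2-1$ cannot be achieved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. We also determine the leading term of the query complexity when answers suffer from false negatives. In particular, the $O(\log k)$ ratio that Stouras asked about is impossible in both settings.

**Key words:** Adaptive Probing, Graph Connectivity, Treewidth, Noisy Queries, Exact Sampling

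## 1. Introduction

When a network is damaged, its operator has to test links until the working ones found so far connect all the nodes. Tests are expensive, and failures with a common cause are correlated. Records of earlier failures can suggest where to look, and each answer can guide the next test.

Stouras [Sto22] formalized this task as a problem in data-driven algorithm design. The network is a known *moldgraph*, and its working links form a random connected subgraph. The benchmark $\mathrm{OPT}$ is the size of the smallest fixed set of edges that always contains a working spanning tree. The main theorem of that work [Sto22, Theorem 4.4.8] is an $O(k^2)$ competitive ratio for moldgraphs of treewidth $k$. In a companion setting with noisy answers, $O(km)$ queries suffice on a moldgraph with $m$ edges [Sto22, FGP+23]. The thesis closes by asking whether the dependence on $k$ can be made logarithmic, or whether some lower bound grows with the treewidth.

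### 1.1 Contributions

We determine the dependence on $k$ in both settings, including the leading constant. Throughout,

$$\alpha_k=\min\{\,k,\ k\ln 2+Ck^{26/27}\,\}$$

for a suitable absolute constant $C$.

a) **Basic model.** A polynomial-time algorithm with sample access makes at most $\alpha_k\mathrm{OPT}+1$ queries in expectation (Corollary 5.6). For every fixed $k\ge2$, no polynomial-time algorithm is $(k\ln2-1)$-competitive unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4.2).

b) **Noisy setting.** Suppose a working edge answers "Yes" with probability $p$, and put $\mu=\ln\frac1{1-p}$. Then $m+\alpha_km/\mu$ queries suffice in expectation (Corollary 5.6), and $(k-1)m\ln2/\mu$ may be necessary (Theorem 4.1). For $p=1/2$ the complexity is therefore $(1+o(1))km$.

The algorithm begins by cheaply collecting *hints* about where the working edges lie. It then contracts edges one at a time. Each contraction is sampled exactly from a distribution that does not depend on the hints, which serve only to make the sampling cheaper. The sequence of contractions is thus independent of the hints, so they are as reliable at the last step as at the first.

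### 1.2 Organization

Section 2 reviews earlier work. Section 3 defines the two settings and reduces both to one continuous problem. Section 4 proves the lower bounds, and Section 5 presents the algorithms. One routine proof is left to the appendix.

## 2. Probing under Correlations and Noise

**Pandora's Box.** Chawla et al. [CGT+20] introduced the comparison of adaptive algorithms, learned from samples of a correlated distribution, with non-adaptive strategies. Their matroid algorithm gives an $O(\log n)$ ratio on graphs with $n$ vertices. We follow them and [Sto22] in solving a linear program on the samples and in deriving hardness from Set Cover.

**Connectivity.** The introduction of [Sto22] announces a ratio of $O(k)$. However, the linear bound is established there for the noisy setting, and the theorem for the basic model gives $O(k^2)$. Its lower bound for adaptive algorithms is a constant. Fotakis et al. [FGP+23] study the noisy setting further and obtain $O(\rho m)$ queries on $\rho$-sparse minor-closed families. Both works query the cut around a vertex of small degree and charge the cost to the contracted edges. Our warm-up in Section 5.1 is a sharper analysis of that scheme.

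**Related techniques.** Gu, Li and Xu [GLX25] use a random spanning tree with one edge removed to prove an $\Omega(n^2\log n)$ bound for connectivity under two-sided noise. Our lower bound also compares inputs that differ in one edge, but uses a different distribution and an entropy argument. Exact selection among coins of unknown bias is the subject of the Bernoulli races of Dughmi et al. [DHKN17]. Our sampler borrows two classical devices: conditioning independent coins on their number of successes [Háj64], and estimating a rate from a fixed number of Poisson arrivals [Hub17].

## 3. Graph Connectivity

### 3.1 Problem Definition

The moldgraph $G=(V,E)$ is connected and loopless, with $n\ge2$ vertices and $m$ edges. As in [Sto22], parallel edges are allowed. A hidden connected spanning subgraph $G'$ is *realized*. An algorithm may stop only when the edges that have received a positive answer contain a spanning tree. Its cost is its expected number of queries.

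In the **basic model**, $G'$ is drawn from a distribution $\mathcal D$ and answers are truthful. The algorithm may first draw samples from $\mathcal D$, and its cost is averaged over these too. The value $\mathrm{OPT}$ is the least size of an edge set that contains a spanning tree of every graph in the support of $\mathcal D$.

In the **noisy setting**, $G'$ is arbitrary. Each query to a realized edge independently returns "Yes" with a known probability $p\in(0,1)$. All other queries return "No".

### 3.2 LP Formulation and Continuous Queries

A vector $x\in\mathbb R^E_{\ge0}$ *covers* $G'$ if some random spanning tree $T$ of $G'$ satisfies $\Pr[e\in T]\le x_e$ for all $e$. Given samples $G'_1,\dots,G'_s$, we use the relaxation

$$\text{minimize } X=\sum_{e\in E}x_e\qquad\text{subject to: } x\text{ covers }G'_i\text{ for all } i. \tag{LP}$$

Its value is at most $\mathrm{OPT}$. Each constraint describes the dominant of a spanning tree polytope, so (LP) is solvable in polynomial time [GLS81]. It implies the cut constraints used in [Sto22].

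It is convenient to query in continuous time. *Exposing* an edge for time $t$ costs $t$. While exposed, a realized edge produces *hits* according to a Poisson process of rate 1, and any other edge produces none. Different exposures are independent. A *strategy* exposes edges adaptively until the edges with hits contain a spanning tree.

**Lemma 3.1.** *Suppose a strategy has expected cost at most $\alpha X$ whenever it is given a positive vector $x$ that covers $G'$. Then:*

*(a) the basic model can be solved at cost $\alpha\,\mathrm{OPT}+1$, with $O(m^2\log m)$ samples and polynomial overhead in running time;*

*(b) the noisy setting can be solved at cost $m+\alpha m/\mu$.*

The proof is in Appendix A. As usual, we describe algorithms using real arithmetic.

## 4. Hardness from the Noisy Setting

**Theorem 4.1.** *For every $k\ge2$ there are arbitrarily large simple moldgraphs of treewidth at most $k$ on which every algorithm for the noisy setting has cost at least $(k-1)m\ln2/\mu$ for some realized tree.*

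**Theorem 4.2.** *Fix $k\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm for the basic model is $(k\ln2-1)$-competitive on moldgraphs of treewidth at most $k$.*

In both proofs, the effort spent on absent edges turns out to obey a Kraft inequality. The following lemma converts such an inequality into a lower bound.

### 4.1 A Hard Distribution over Trees

**Lemma 4.3.** *For every $k\ge2$ there are arbitrarily large simple graphs $G$ of treewidth at most $k$, each with a random spanning tree $T$, that have the following property. Let $\mathcal T$ be the support of $T$ and let $\kappa\ge1$. Suppose that numbers $t(T,e)\ge0$, for $T\in\mathcal T$ and $e\notin T$, satisfy*

$$\sum_{e\in U:\ U-e\in\mathcal T}\exp\big(-t(U-e,e)\big)\le\kappa\qquad\text{for every }U\subseteq E. \tag{1}$$

*Then $\mathbf E\sum_{e\notin T}t(T,e)\ge\big((k-1)\ln2-\ln\kappa\big)m$.*

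*Proof of Lemma 4.3.* **The graph.** Fix an integer $b\ge1$ and put $M=bk$. We define graphs $\Gamma_j$ with a set $Q$ of $k$ terminals. The graph $\Gamma_0$ is a star whose leaves are $Q$. To form $\Gamma_{j+1}$, add a vertex $v$ to $Q$ and, for each $u\in Q$, attach $b$ copies of $\Gamma_j$ with terminal set $Q-u+v$. The $M$ copies are otherwise disjoint. By induction, $\Gamma_j$ is simple, has $kM^j$ edges, and has a tree decomposition of width $k$ with $Q$ inside one bag.

**The distribution.** Call a spanning forest *rooted* if each of its components contains exactly one terminal. An edge *links* two distinct terminals if it joins their components. We define a random rooted forest $F$ of $\Gamma_j$ together with a random edge $f\notin F$.

In $\Gamma_0$, choose a uniformly random ordered pair of distinct edges. The first forms $F$ and the second is $f$.

In $\Gamma_{j+1}$, choose a uniformly random ordered pair $(a,c)$ of distinct copies. Draw independent pairs $(F_i,f_i)$ in all the copies, conditioning the pair in copy $a$ on the event that $f_a$ links $v$ to another terminal $u_a$. Set

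$$F=\bigcup_iF_i+f_a,\qquad f=f_c.$$

Let $\ell_j$ be the probability that $f$ links two terminals of $\Gamma_j$, so that $\ell_0=1$. By symmetry, all pairs of terminals are equally likely to be linked. Say that a *move* occurs in $\Gamma_{j+1}$ if $f_c$ links $v$ to another terminal $u_c$ of its copy. A move has probability $2\ell_j/k$.

If $f_c$ links two terminals of its copy, then $f$ links two terminals of $\Gamma_{j+1}$, unless a move occurs with $u_a=u_c$. Given a move, $c$ and $u_c$, the probability that $u_a=u_c$ is

$$\frac{b(k-1)-1}{bk-1}\cdot\frac1{k-1}\le\frac1k.$$

Hence $\ell_j\ge(1-2/k^2)^j$. In particular, the conditioning above is well defined.

The forest $F$ determines $a$, because copy $a$ holds one extra edge. Given $F$, the copy $c$ is uniform among the other $M-1$, and $f_c$ has its conditional law given $F_c$. By induction, every edge $e$ of $\Gamma_j$ satisfies

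$$\Pr[f=e\mid F]\le1/\beta_j,\qquad\text{where }\beta_j=(k-1)(M-1)^j. \tag{2}$$

**The entropy.** Let $h_j=\mathbf H(f\mid F+f)$ in $\Gamma_j$, with natural logarithms. Then $h_0=\ln2$. In $\Gamma_{j+1}$ put $U=F+f$. Since $f$ determines $c$,

$$h_{j+1}=\mathbf H(c\mid U)+\mathbf H(f\mid U,c).$$

The set $U$ reveals $\{a,c\}$ as the two copies with an extra edge. Given $(a,c)$, the pair $(F_c,f_c)$ has the unconditioned law and is independent of the other copies. So the second term equals $h_j$.

A move occurs exactly when $U$ connects $v$ to another terminal within each of these two copies. In that case both orders of $\{a,c\}$ are equally likely given $U$, since conditioning either copy multiplies the probability by the same factor $k/(2\ell_j)$. Otherwise $U$ determines $c$. Thus $h_{j+1}=h_j+(2\ell_j/k)\ln2$, which gives

$$h_j\ge\Big(1+k\big(1-(1-2/k^2)^j\big)\Big)\ln2 .$$

Fix $j\ge1$ for which the right side exceeds $k\ln2$. Obtain $G$ from $\Gamma_j$ by adding a path through the terminals, and let $T$ be $F$ together with this path. We have $\beta_j\le m$, and $\beta_j/m\to(k-1)/k$ as $b\to\infty$. So $\beta_jh_j\ge(k-1)m\ln2$ for all large $b$.

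Finally, apply Gibbs' inequality and (1) conditionally on $T+f$. This gives $\mathbf E\,t(T,f)\ge h_j-\ln\kappa$. By (2),

$$\mathbf E\sum_{e\notin T}t(T,e)\ \ge\ \beta_j\,\mathbf E\,t(T,f)\ \ge\ \big((k-1)\ln2-\ln\kappa\big)m.\qquad\square$$

*Proof of Theorem 4.1.* Use the graph of Lemma 4.3, and fix an algorithm of finite cost. Fix $U\subseteq E$. For $e\in U$ with $U-e\in\mathcal T$, let $n_e$ be the number of queries to $e$ when $U-e$ is realized.

Now let all of $U$ be realized. The run can be coupled with the run on $U-e$ until $e$ first answers "Yes". So with probability $\mathbf E(1-p)^{n_e}$, it stops with positive answers on exactly the edges of $U-e$. These events are disjoint for different $e$, whence $\sum_e\mathbf E\exp(-\mu n_e)\le1$. By Jensen's inequality, (1) holds for $t(U-e,e)=\mu\,\mathbf En_e$ and $\kappa=1$. Lemma 4.3 completes the proof. $\square$

### 4.2 Transfer to the Basic Model

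We use the following theorem of Feige, Lovász and Tetali [FLT04]. For all constants $c,\varepsilon>0$, given a set system and an integer $s$, it is NP-hard to distinguish between two cases:

- **Yes:** some $s$ sets cover all the elements.
- **No:** for every $i\le cs$, any $i$ sets cover at most a $1-(1-1/s)^i+\varepsilon$ fraction of the elements.

*Proof of Theorem 4.2.* Fix one graph $G$ from Lemma 4.3, with $m$ edges and random tree $T$. Take $\varepsilon=1/(10m)$ and $c=\ln(1/\varepsilon)$. In a No instance, every family $J$ of sets leaves uncovered a fraction at least $(1-1/s)^{|J|}-\varepsilon$ of the elements. For $|J|>cs$ this holds because the bound is negative. We may assume that every element lies in some set, and that $s\ge10k$, since smaller $s$ can be handled by enumeration.

Replace each edge of $G$ by a bundle of parallel edges, one for each set. To sample from $\mathcal D$, draw $T$ and an independent uniform element $\omega_e$ for each $e\in T$. In the bundle of $e\in T$, realize the edges whose sets contain $\omega_e$. Realize nothing else. In a Yes instance, $\mathrm{OPT}\le sm$.

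Consider a No instance and any algorithm. Fix $U\subseteq E$ and draw $\omega_e$ for all $e\in U$. For $U-e\in\mathcal T$, let $J_e$ be the family of sets queried in the bundle of $e$ on the input defined by $U-e$. Use the same samples and coins in all these runs. Then $J_e$ is independent of $\omega_e$.

If $J_e$ does not cover $\omega_e$, the run on the input defined by $U$ is identical to that run. It stops with positive answers in exactly the bundles of $U-e$. These events are disjoint for different $e$, so

$$\sum_e\mathbf E\,(1-1/s)^{|J_e|}\le1+m\varepsilon=1.1 .$$

Since $1-1/s\ge\exp(-1/(s-1))$, condition (1) holds for $t(U-e,e)=\mathbf E|J_e|/(s-1)$ and $\kappa=1.1$. By Lemma 4.3, the cost is at least

$$(s-1)m\,(k\ln2-0.8)\ \ge\ sm\,(k\ln2-0.9).$$

A $(k\ln2-1)$-competitive algorithm has cost at most $sm(k\ln2-1)$ on Yes instances. Averaging polynomially many simulated runs would distinguish the two cases with high probability. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$. $\square$

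## 5. Competing with the Non-Adaptive Benchmark

Fix a moldgraph of treewidth at most $k$, a realized graph $G'$, and a positive vector $x$ that covers $G'$. By Lemma 3.1, it is enough to design strategies with expected cost $\alpha_kX$.

Our strategies repeatedly contract an edge that has produced a hit and delete the resulting loops. A *super-edge* is the set of all edges between two adjacent vertices of the current graph. The *weight*, *mass* and *rate* of a super-edge $B$ are

$$w(B)=\sum_{e\in B}x_e,\qquad y(B)=\sum_{e\in B\cap E(G')}x_e,\qquad \lambda(B)=\frac{y(B)}{w(B)}.$$

Only the weight is known to the strategy. To *expose $B$* is to expose each $e\in B$ at speed $x_e/w(B)$. This costs 1 per unit of time and produces hits at rate $\lambda(B)$.

Contraction does not increase treewidth, so the current graph has a vertex $v$ with $d\le k$ neighbours. We choose $v$ by a fixed rule. Let $B_1,\dots,B_d$ be its super-edges, with weights $w_i$, masses $y_i$ and rates $\lambda_i$. Put

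$$Y=\sum_{i=1}^dy_i,\qquad\Lambda=\sum_{i=1}^d\lambda_i.$$

Since $x$ covers $G'$, we have $Y\ge1$.

### 5.1 Warm-Up Result: Ratio $k$

> **Algorithm 1: PLAIN$(v)$**
>
> Expose $B_1,\dots,B_d$ simultaneously, and return the first edge that produces a hit.

**Theorem 5.1.** *Repeatedly contracting the edge returned by Algorithm 1 has expected cost at most $kX$.*

*Proof of Theorem 5.1.* A call has expected cost $d/\Lambda$. It selects $B_i$ with probability $\lambda_i/\Lambda$, so the expected weight removed by the contraction is

$$\sum_i\frac{\lambda_iw_i}{\Lambda}=\frac Y\Lambda\ge\frac1\Lambda. \tag{3}$$

The total weight removed over the whole run is $X$. $\square$

### 5.2 Querying a Cut with Hints

Suppose a hint points to a super-edge of rate $\lambda$, and all the other super-edges at $v$ are empty of realized edges. We still have to examine the others, because the outcome must not depend on the hint. However, an unhinted rival of the same rate would be entitled to win only half the time. It suffices to expose it until it would be noticed with probability $1/2$. This takes time $(\ln2)/\lambda$, where Algorithm 1 spends $1/\lambda$. We now make this idea work for arbitrary unknown rates.

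Put $N=\lfloor k^{1/27}\rfloor$ and $\gamma=2\ln2$. Theorem 5.1 handles bounded $k$, so assume $N\ge5$. At the start of the run, every edge $e$ is exposed for time $N^8x_e$. The resulting hits are the *hints*, and a super-edge that contains one is *hinted*. Hints are never updated.

**Candidates.** A call at $v$ has $d+1$ *candidates*, each with its own fresh hit process. Candidate $i\ge1$ is an exposure of $B_i$. Candidate $0$ is a simultaneous exposure of $B_1,\dots,B_d$, each at speed $N^{-3}$. It has rate $\lambda_0=\Lambda/N^3$ and costs $d/N^3$ per unit of time. Its role is to handle cuts whose mass is spread too thinly for hints to help.

Let $\tau_i$ and $S_i$ be the times of the first and the $(N+1)$-st hit of candidate $i$. Set deadlines $D_0=\infty$ and $D_i=2N^7w_i$ for $i\ge1$. The *score* of candidate $i$ is

$$z_i=N/S_i\ \text{ if }S_i\le D_i,\qquad z_i=0\ \text{ otherwise}.$$

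For $\lambda_i>0$, put $\xi_i=-N\ln(1-\tau_i/S_i)$. Given $S_i$, the first $N$ hits are distributed as independent uniform points of $[0,S_i]$. So $\xi_i$ is a standard exponential variable independent of $S_i$. Define the *ring time* $\theta_i=\xi_i/z_i$, with $\theta_i=\infty$ if $z_i=0$. It has two properties:

- Given all the $S_i$, the ring times are independent exponentials with rates $z_i$.
- $\theta_i\ge\tau_i$, because $-\ln(1-u)\ge u$.

**Watching.** To *watch* a candidate is to advance its timer and run its exposure along with it. If the timer reaches $\tau_i$, we pause all timers and run this exposure on to $\min(S_i,D_i)$, if that time is still ahead. This determines $z_i$ and $\theta_i$, and the candidate needs no further exposure.

When its timer reaches $\theta_i$, the candidate *rings*, announces its score, and is watched no more. The decisions below use only the rings and the announced scores.

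> **Algorithm 2: SELECT$(v)$**
>
> 1. Watch candidate $0$ and the candidates of hinted super-edges, until the first time $t$ at which some candidate that has rung satisfies $z_it\ge N$. Set $q=t/N$.
> 2. Watch the candidates of hinted super-edges for a further time $N^{13}q$.
> 3. Repeat the following round until there is a winner.
>    - Let $K$ be the set of candidates that have rung, and let $R=\sum_{i\in K}z_i^\gamma$.
>    - Watch every $i\notin K$ for a further time $q\ln2$. If it rings, it *objects* independently with probability
>    $$\frac{z_i^\gamma}{(R+z_i^\gamma)(1-2^{-z_iq})}.$$
>    - If nobody objects, draw the winner $j\in K$ with probability $z_j^\gamma/R$. If exactly one candidate objects, it wins.
> 4. Return the edge of the winner's first hit.

### 5.3 An Algorithm with the Optimal Leading Constant

The full strategy also contracts some edges for free. This will keep the same weight from being charged repeatedly.

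> **Algorithm 3: CONNECT$(G,x)$**
>
> 1. Collect the hints.
> 2. Expose every edge $e$ again for time $N^8x_e$, and call these hits *marks*. A super-edge is *ripe* if it holds at least two marks, counted with multiplicity.
> 3. While more than one vertex remains:
>    - If some super-edge is ripe, contract a marked edge of the first ripe super-edge in a fixed order.
>    - Otherwise make a *paid step*. Call PLAIN$(v)$ with probability $1/N$ and SELECT$(v)$ otherwise, and contract the returned edge.

**Theorem 5.2.** *Algorithm 3 finds a realized spanning tree at expected cost at most $\big(k\ln2+O(k^{26/27})\big)X$.*

The proof rests on three lemmas. The first shows that hints do not influence the outcome of a step. The second bounds the cost of a step by a certain price, and the third bounds the sum of the prices.

**Lemma 5.3.** *Algorithm 2 is well defined and uses at most $k$ rounds. The distribution of the super-edge it selects does not depend on the hints.*

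*Proof of Lemma 5.3.* The function $g(s)=\ln(2^{e^s}-1)$ has derivative $a/(1-e^{-a})$, where $a=e^s\ln2$. This derivative is increasing, so $g$ is convex. Since $g(0)=0$ and $g'(0)=\gamma$, we get $g(s)\ge\gamma s$. Equivalently,

$$1+u^\gamma\le2^u\qquad\text{for all }u\ge0.$$

Step 1 ends because $z_0>0$, and it guarantees that $R\ge q^{-\gamma}$ in every round. With $u=z_iq$ we obtain

$$p_i:=\frac{z_i^\gamma}{R+z_i^\gamma}\le\frac{u^\gamma}{1+u^\gamma}\le1-2^{-u}. \tag{4}$$

So the probabilities in Step 3 are at most 1. A round without a winner adds at least two candidates to $K$, so there are at most $k$ rounds.

Condition on the hints, on all the $S_i$, and on the rings and objections before some round. By memorylessness, each $i\notin K$ independently rings in this round with probability $1-2^{-z_iq}$. It therefore objects with probability $p_i$.

Let $P=\prod_{i\notin K}(1-p_i)$. A candidate $j\in K$ wins the round with probability $Pz_j^\gamma/R$. A candidate $j\notin K$ wins it with probability $Pp_j/(1-p_j)$, which also equals $Pz_j^\gamma/R$. Hence, given the hints and all the $S_i$, the eventual winner is $j$ with probability

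$$z_j^\gamma\Big/\sum_{i=0}^dz_i^\gamma .$$

The scores are independent of the hints. The edge of the first hit of candidate $0$ is independent of the hints and of all hit times. The claim follows. $\square$

Call a super-edge *strong* if its mass is at least $N^{-6}$, and *weak* otherwise. The *price* of a paid step is

$$\pi=\min\{1/\lambda_i:\ i=0\text{ or }B_i\text{ is strong}\}.$$

Note that $1/\Lambda\le\pi\le N^3/\Lambda$.

**Lemma 5.4.** *Fix a contracted graph, and let the hints have their original distribution. Then the expected cost of Algorithm 2 is at most*

$$\big(1+O(1/N)\big)\,k\pi\ln2+O(N^{25})\,Y/\Lambda .$$

*Proof of Lemma 5.4.* Let $r$ be the number of rounds. We first prove that

$$\mathbf E[qr]\le\big(1+O(1/N)\big)\pi. \tag{5}$$

Candidate $0$ is watched in Step 1, so $q\le\bar q:=(S_0/N)(1+\xi_0/N)$. The variable $\bar q$ is independent of the hints, and $\mathbf E\bar q^{\,2}=O(N^6/\Lambda^2)$.

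Let $\mathcal G$ be the event that both of the following hold:

- every candidate with $\lambda_i>0$ satisfies $N/2\le\lambda_iS_i\le2N$ and $\xi_i\le N$;
- every $B_i$ of mass at least $N^{-6}/4$ is hinted.

Poisson tail bounds and $k<(N+1)^{27}$ give $\Pr[\neg\mathcal G]=O(e^{-cN})$ for an absolute constant $c>0$.

Suppose $\mathcal G$ holds. A strong $B_i$ has $S_i\le2Nw_i/y_i\le D_i$, so its score is positive. Conversely, if $i\ge1$ has positive score, then $N/(2\lambda_i)\le D_i$. This means $y_i\ge N^{-6}/4$, so $B_i$ is hinted. Thus Step 1 watches every candidate of positive score, and each of them has $\theta_i\le N/z_i$. Consequently,

$$q=1/\max_iz_i\le S_*/N,$$

where $*$ is a candidate attaining the minimum that defines $\pi$.

Still on $\mathcal G$, let $L$ be the set of candidates $i\ge1$ that have not rung by the end of Step 2. If $i\in L$ has positive score, then $N^{13}q<\theta_i\le N/z_i$, so $z_iq<N^{-12}$. Moreover, $\sum_{i\ge1}z_iq\le2\Lambda\cdot2/\lambda_0=4N^3$. Since $\gamma-1>1/3$,

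$$Z:=\sum_{i\in L}(z_iq)^\gamma\le N^{-4}\cdot4N^3=4/N .$$

So $\mathcal G$ is contained in the event $\mathcal G'=\{q\le S_*/N,\ Z\le4/N\}$. This event is determined by the hints, the $S_i$, and the rings of Steps 1 and 2. Condition on these data, and suppose $\mathcal G'$ holds.

A round without a winner needs an objection from $L$. By (4), this has probability at most $Z$, whatever happened in earlier rounds. The conditional mean of $r$ is therefore at most $1/(1-4/N)$. As $\mathbf ES_*=(N+1)\pi$, we get

$$\mathbf E[qr\mathbf 1_{\mathcal G'}]\le\frac{1+1/N}{1-4/N}\,\pi .$$

Outside $\mathcal G'$ we use $r\le k$ and Cauchy–Schwarz. The contribution is at most $k\sqrt{\mathbf E\bar q^{\,2}\Pr[\neg\mathcal G]}=O(\pi/N)$. This proves (5).

Next we convert watching time into exposure time. Let $W_i$ be the total time for which $i$ is watched. Let $W_i'$ be the time for which it would be watched if it never rang. Then $W_i'$ is independent of the hit process of $i$, and the two runs agree until the timer of $i$ reaches $\tau_i$. The first hit is therefore reached with probability

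$$\Pr[\tau_i\le W_i']=\lambda_i\,\mathbf E\min(\tau_i,W_i')\le\lambda_i\,\mathbf EW_i.$$

The exposure that follows it has conditional mean at most $\min(N/\lambda_i,D_i)$. So the expected exposure time of candidate $i$ is at most

$$\big(1+\min(N,\lambda_iD_i)\big)\,\mathbf EW_i. \tag{6}$$

For $i\ge1$ we have $\lambda_iD_i=2N^7y_i$ and

$$W_i\le qr\ln2+2N^{13}\bar q\cdot\mathbf 1[B_i\text{ is hinted}].$$

The super-edge $B_i$ is hinted with probability at most $N^8y_i$. By (6), the candidates $i\ge1$ together cost at most

$$(k+2N^7Y)\,\mathbf E[qr]\ln2+2(N+1)N^{21}\,Y\,\mathbf E\bar q .$$

By (5), $\pi\le N^3/\Lambda$ and $\mathbf E\bar q=O(N^3/\Lambda)$, this is within the claimed bound.

Finally, $W_0\le(N+1)qr$. So candidate $0$ costs at most $kN^{-3}(N+1)^2\,\mathbf E[qr]=O(k\pi/N)$. $\square$

Let $G_t$ be the graph after $t$ contractions, regarded as a partition of $V$. A subscript $t$ refers to the step performed on $G_t$.

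**Lemma 5.5.** *Algorithm 3 satisfies $\mathbf E\sum_{t\text{ paid}}\pi_t\le\big(1+O(1/N)\big)X$.*

*Proof of Lemma 5.5.* **Charging prices to edges.** Fix a complete run. Step $t$ merges two vertices $v_t$ and $u_t$, where $v_t$ is the chosen vertex $v$ if the step is paid.

Separately, draw a spanning tree $T$ of $G'$ with $\Pr[e\in T]\le x_e$, and put $T_0=T$. Given a spanning tree $T_t$ of $G_t$, let $e_t$ be the first edge on its path from $v_t$ to $u_t$. Then $T_{t+1}=T_t-e_t$ is a spanning tree of $G_{t+1}$.

For a super-edge $B$ of $G_t$, define $\sigma_t(B)=\Pr_T[e_t\in B]$. These numbers vanish away from $v_t$, sum to 1, and satisfy $\sigma_t(B)\le y(B)$. Write $B_t(f)$ for the super-edge of $G_t$ that contains an edge $f$, as long as $f$ has not become a loop. These sets grow with $t$, and the $e_t$ are distinct edges of $T$. Hence

$$\sum_{s\le t}\sigma_s(B_s(f))\le\mathbf E_T\,|T\cap B_t(f)|\le y(B_t(f)). \tag{7}$$

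We claim that every paid step satisfies

$$\pi_t\le\frac N{N-1}\sum_{B\text{ strong}}\sigma_t(B)\frac{w(B)}{y(B)}+N^5\sum_{B\text{ weak}}\sigma_t(B)\,w(B). \tag{8}$$

If the weak super-edges have total $\sigma_t$ at most $1/N$, the first term suffices, by the definition of the price. Otherwise, Cauchy–Schwarz gives

$$N^{-2}\le\sum_{B\text{ weak}}\frac{\sigma_t(B)}{w(B)}\cdot\sum_{B\text{ weak}}\sigma_t(B)w(B)\le\Lambda_t\sum_{B\text{ weak}}\sigma_t(B)w(B),$$

and the second term suffices because $\pi_t\le N^3/\Lambda_t$.

Sum (8) over the paid steps and expand $w(B)=\sum_{f\in B}x_f$. By (7), the weak terms contribute at most $N^5N^{-6}X$. Therefore

$$\sum_{t\text{ paid}}\pi_t\le\frac XN+\frac N{N-1}\sum_fx_fc_f,\qquad\text{where } c_f=\sum_{\substack{t\text{ paid}\\B_t(f)\text{ strong}}}\frac{\sigma_t(B_t(f))}{y(B_t(f))}.$$

It remains to show that $\mathbf Ec_f\le1+O(1/N)$ for every edge $f$, where the expectation is now over the run.

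**Epochs.** Call $t$ *active* if $B_t(f)$ exists and is not ripe. The active times form an initial interval, and every term of $c_f$ comes from an active time.

The first *epoch* starts at the first active time when $B_t(f)$ is strong. Each later epoch starts at the first active time when the mass of $B_t(f)$ has grown by at least $N^{-7}$ since the previous start. An epoch starts with some mass $\bar y\ge N^{-6}$. By (7), it contributes at most $(\bar y+N^{-7})/\bar y\le1+1/N$ to $c_f$.

**The number of epochs.** Let $\mathcal F_t$ record $G_0,\dots,G_t$ and which of their super-edges are ripe. The choice of contractions depends on the marks only through ripeness. Also, every earlier super-edge that meets a current super-edge $B$ is contained in $B$. So if $B$ is unripe, $\mathcal F_t$ says nothing about its marks except that there is at most one.

It follows that, given $\mathcal F_t$, the marks in different unripe super-edges are independent of each other and of the next contraction. The number of marks in an unripe $B$ is Poisson with mean $N^8y(B)$, conditioned to be at most one. Thus

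$$\Pr[B\text{ has no mark}\mid\mathcal F_t]=\frac1{1+N^8y(B)}. \tag{9}$$

Suppose an epoch starts at time $t_0$, and condition on $\mathcal F_{t_0}$. By (9), the super-edge $B_{t_0}(f)$ has no mark with probability at most $N^{-2}$.

Condition further on its having a mark. At later active times, (9) still holds for the other unripe super-edges, by independence. In step $t$, the set $B_t(f)$ absorbs at most one other super-edge. Let $\Delta_t$ be the mass absorbed, or $0$ if there is none. Time $t+1$ can be active only if no mark is absorbed. Given the past and the contraction, this has probability at most $1/(1+N^8\Delta_t)$. Therefore

$$\mathbf 1[t\text{ is active}]\prod_{s=t_0}^{t-1}(1+N^8\Delta_s)$$

is a nonnegative supermartingale starting at 1. If another epoch starts, its value is then at least $1+N^8N^{-7}>N$. By the maximal inequality, this has probability at most $1/N$.

So each epoch has a successor with conditional probability at most $2/N$. The expected number of epochs is at most $1/(1-2/N)$, and $\mathbf Ec_f\le1+O(1/N)$. $\square$

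We can now combine the three lemmas.

*Proof of Theorem 5.2.* Every contracted edge has produced a hit, so the contracted edges form a realized spanning tree. Hints and marks cost $2N^8X$, and ripe contractions cost nothing.

Condition on the hints, the marks and the past. By Lemma 5.3, the distribution of $G_{t+1}$ depends only on $G_t$ and its ripe super-edges. By induction, the marks and the sequence $(G_t)$ are jointly independent of the hints. Hence, given $\mathcal F_t$, the hints have their original distribution, and Lemma 5.4 applies at every paid step.

The possible call to PLAIN adds at most $k/(N\Lambda_t)\le k\pi_t/N$ to the expected cost of a paid step. The total expected cost is therefore at most

$$2N^8X+\big(1+O(1/N)\big)\,k\ln2\cdot\mathbf E\sum_{t\text{ paid}}\pi_t+O(N^{25})\,\mathbf E\sum_{t\text{ paid}}\frac{Y_t}{\Lambda_t}.$$

A paid step calls PLAIN with probability $1/N$. By (3), it removes expected weight at least $Y_t/(N\Lambda_t)$. So the last expectation is at most $NX$. With Lemma 5.5, the total is at most

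$$\big(k\ln2+O(k/N)+O(N^{26})\big)X=\big(k\ln2+O(k^{26/27})\big)X.\qquad\square$$

Both strategies perform $n-1$ contractions, and their computation is polynomial in $m$ and the number of hits. Theorems 5.1 and 5.2, together with Lemma 3.1, give our main result.

**Corollary 5.6.** *On moldgraphs of treewidth at most $k$, the basic model has a polynomial-time algorithm that uses $O(m^2\log m)$ samples and has cost at most $\alpha_k\mathrm{OPT}+1$. In particular, it is $\big(k\ln2+O(k^{26/27})\big)$-competitive. The noisy setting has an algorithm of cost at most $m+\alpha_km/\mu$.*

## 6. Concluding Remarks & Future Work

Unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time competitive ratio on treewidth $k$ is $(\ln2+o(1))k$. The same constant governs the noisy setting unconditionally. Our upper bounds use only the fact that every contraction of the moldgraph has a vertex with at most $k$ neighbours. They therefore extend to every proper minor-closed family.

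The lower-order term remains open. We have not optimized the exponent $26/27$, and our bound for Algorithm 3 improves on the warm-up only for very large $k$. In addition, Theorem 4.2 uses parallel edges, as do the reductions in [Sto22]. Whether simple moldgraphs admit a better ratio in the basic model is a separate question.

## Bibliography

[CGT+20] S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, and R. Zhang. Pandora's box with correlations: Learning and approximation. In *FOCS*, pages 1214–1225, 2020.

[DHKN17] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

[FGP+23] D. Fotakis, E. Gergatsouli, C. Pipis, M. Stouras, and C. Tzamos. Graph connectivity with noisy queries. In *MFCS*, 2023. arXiv:2208.10423.

[FLT04] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4):219–234, 2004.

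[GLS81] M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1(2):169–197, 1981.

[GLX25] Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

[Háj64] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35(4):1491–1523, 1964.

[Hub17] M. Huber. A Bernoulli mean estimate with known relative error distribution. *Random Structures & Algorithms*, 50(2):173–182, 2017.

[Sto22] M. Stouras. *Αλγόριθμοι Καθοδηγούμενοι από Δεδομένα για Προβλήματα Συνεκτικότητας σε Γραφήματα* (Data-driven algorithms for graph connectivity problems). Diploma thesis, National Technical University of Athens, 2022.

## Appendix A. Omitted Proof

*Proof of Lemma 3.1.* (a) We may assume $\alpha\le m$, since otherwise querying every edge suffices. Draw $s=\lceil4m\ln(4m(4m^2)^m)\rceil$ samples and solve (LP). An optimal solution has all coordinates at most 1. Round each coordinate up to a positive multiple of $1/(4m^2)$. The resulting vector $x$ covers all the samples and has $X\le\min\{m,\ \mathrm{OPT}+1/(4m)\}$.

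There are at most $(4m^2)^m$ possible rounded vectors. Call one *bad* if it fails to cover a draw from $\mathcal D$ with probability more than $1/(4m)$. The probability that some bad vector covers all the samples is at most $(4m^2)^m\exp(-s/(4m))\le1/(4m)$. So $x$ fails to cover the realized graph with probability at most $1/(2m)$.

Simulate the exposure of an edge by querying it at the points of a rate-1 Poisson process, and report each positive answer as a hit. The expected number of simulated queries equals the expected exposure cost. Answer repeated queries from memory. If the simulation reaches $4m^3$ queries, abandon it and query all remaining edges. The algorithm is thus always correct, has polynomial overhead, and never makes more than $m$ actual queries.

When $x$ covers $G'$, the expected number of simulated queries is at most $\alpha X\le m^2$. By Markov's inequality, the simulation is then abandoned with probability at most $1/(4m)$. The total cost is at most

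$$\alpha\Big(\mathrm{OPT}+\frac1{4m}\Big)+m\Big(\frac1{2m}+\frac1{4m}\Big)\le\alpha\,\mathrm{OPT}+1 .$$

(b) The all-ones vector covers every connected $G'$ and has $X=m$. Divide the exposure time of each edge into windows of length $\mu$. Query the edge whenever it enters a new window, until it first answers "Yes".

After a "No", report no hits in that window. After a "Yes", generate the hits of that window from a rate-1 Poisson process conditioned to be nonempty, and generate all later windows without queries or conditioning. A realized edge answers "No" with probability $1-p=\exp(-\mu)$, so the simulation is exact. An edge exposed for total time $t_e$ is queried at most $1+t_e/\mu$ times. Summing over the edges proves the claim. $\square$
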